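\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\let\eps=\varepsilon
\DeclareMathOperator{\KS}{\mathrm{C}}
\DeclareMathOperator{\Dim}{\mathrm{Dim}}
\DeclareMathOperator{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cnd}{\mskip 0.8mu | \mskip 0.8mu}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{fact}{Fact}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Conditional normality and slowly growing capital}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bit sequence is normal relative to an oracle if its blocks have maximal conditional entropy. Equivalently, no finite-state gambler who reads the oracle synchronously, with bounded look-ahead, wins exponentially fast against it (Nandakumar, Pulari and S; Shen). Without an oracle more is true: by the Schnorr--Stimm theorem, the capital stays bounded. Shen asked about a ``strict'' conditional normality that excludes slow growth as well.

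We find exactly the oracles for which the entropy condition guarantees bounded capital: every set of positions recognized by a finite automaton reading the oracle must be finite or have positive lower density. For every other oracle, one fixed gambler reaches any prescribed subexponential capital, infinitely often, on a suitable conditionally normal sequence. Together with the Kamae--Weiss theorem, this describes the oracles that are useless against all normal sequences.

For general oracles, boundedness of capital cannot be read from block counts, even if they are known up to an additive constant. Nor is it equivalent to bounded deficiency of automatic or superadditive complexity. Finally, the recent convergence theorem of Bienvenu, Cifuentes and Gimbert for probabilistic gamblers extends to oracles in which every factor has positive lower density, but fails for an oracle that is useless to deterministic gamblers.
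\end{abstract}

\section{Introduction}

We first recall what finite automata can achieve against a normal sequence, and then explain what an oracle changes.

\subsection{Normality and bounded capital}

A bit sequence is \emph{normal} if every string of length $k$ has limit frequency $2^{-k}$ in it. A gambler with finite memory cannot win exponentially fast against such a sequence, and this property characterizes normality. Schnorr and Stimm~\cite{ss} proved a sharper statement: the gambler either eventually stops betting or loses exponentially fast. In particular, her capital is bounded. A companion theorem of Agafonov~\cite{ag} says that a subsequence selected from a normal sequence by a finite automaton is finite or normal.

Both theorems survive randomization. Bienvenu, Gimbert and Pulari~\cite{bgp} proved their almost sure versions for probabilistic automata. Bienvenu, Cifuentes and Gimbert~\cite{bcg} then showed that the \emph{expected} capital of a probabilistic gambler on a normal sequence converges exponentially fast to a finite limit.

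\subsection{Rare events in the oracle}

Nandakumar, Pulari and S~\cite{nps} defined normality of a sequence $\alpha$ relative to an oracle~$\beta$ in terms of conditional block entropy, and proved that it is equivalent to the absence of exponential winnings. Shen~\cite{shen} extended this to an equivalence of five definitions. They use block frequencies, gamblers, automatic complexity, superadditive complexity measures and finite-state a priori complexity.

These equivalences hold with precision $o(n)$ in the logarithm of the capital or in the complexity. The error cannot simply be removed. Let $\beta$ be the characteristic sequence of the squares, and let $\alpha$ be random except for zeros at the squares. Block entropies do not notice these zeros, but a gambler doubles her capital at each of them. Accordingly, one of the closing questions of~\cite{shen} asks for a \emph{strict} notion that forbids even slow growth. We take the natural candidate, boundedness of the capital of all gamblers, and ask how much of the theory remains true for it.

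In the example the oracle has a rare event that an automaton can detect. Our main result says that this is the only obstruction. Two points make this less obvious than it may look. First, the moments when a gambler bets depend on both sequences, while our condition concerns the oracle alone. Second, a rare event need not be a rare block: an automaton can also notice, for instance, that a very long run of zeros has odd length.

Selection by an oracle has been studied before. The Kamae--Weiss theorem~\cite{kamae,weiss} (see also~\cite{bdv}) describes the fixed sets of positions that preserve normality. \'Alvarez, Becher and Carton~\cite{abc} study selection by automata with two independently moving heads when both sequences are normal. Here the oracle is arbitrary and is read synchronously. We obtain a common extension of the theorems of Agafonov and Kamae--Weiss, with the latter used in the proof.

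\subsection{What follows}

Section~\ref{sec:def} gives the definitions and three theorems. The first draws the exact boundary for deterministic gamblers. The second shows that block counts, automatic complexity and superadditive measures do not give strict versions of the equivalence. The third deals with probabilistic gamblers; for them we have a sufficient condition and a counterexample, but not an exact boundary. The proofs are in Section~\ref{sec:proof}.

\section{Formal definitions}\label{sec:def}

Throughout, $\alpha=a_1a_2\ldots$ and $\beta=b_1b_2\ldots$ are bit sequences, and logarithms are binary. For a set $R$ of positive integers we write $R(n)=|R\cap[1,n]|$. The lower and upper densities of $R$ are the $\liminf$ and $\limsup$ of $R(n)/n$.

\subsection{Gamblers and conditional normality}

A \emph{gambler} has a finite set $Q$ of states, an initial state and a look-ahead constant $c\ge0$. In round $i$ she sees the \emph{window} $y_i=b_i\ldots b_{i+c}$, a letter of the alphabet $\Gamma=\{0,1\}^{c+1}$. Her state and the window determine a rational \emph{stake} $\theta\in[-1,1]$. Her capital, initially $1$, is multiplied by $1+(-1)^{a_i}\theta$. The next state is determined by the current state, $y_i$ and $a_i$. We write $m(n)$, or $m_G(n)$ for a gambler $G$, for the capital after $n$ rounds. A \emph{selection rule} is an automaton of the same kind that decides whether to select $a_i$ instead of choosing a stake.

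Cut both sequences into blocks of length $k$, and choose one of the first $N$ pairs of blocks uniformly at random. Let $H_{k,N}(\alpha\cnd\beta)$ be the entropy of the $\alpha$-block given the $\beta$-block, and let $H_{k,N}(\beta)$ be the entropy of the $\beta$-block. The sequence $\alpha$ is \emph{$\beta$-normal} if $H_{k,N}(\alpha\cnd\beta)\to k$ as $N\to\infty$, for every $k$. For a constant oracle this is ordinary normality, and every $\beta$-normal sequence is normal. We use the following results.

\begin{fact}[\cite{nps,shen}]
A sequence $\alpha$ is $\beta$-normal if and only if every gambler has $m(n)\le2^{o(n)}$. The limit $\lim_k\liminf_N H_{k,N}(\alpha\cnd\beta)/k$ exists and equals the infimum over $k$. The \emph{strong finite-state dimension} $\Dim(\beta)=\lim_k\limsup_N H_{k,N}(\beta)/k$ exists and does not change if sliding blocks are used instead of aligned ones.
\end{fact}

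We call $\alpha$ \emph{strictly $\beta$-normal} if the capital of every gambler is bounded. Two observations will be used repeatedly. For each $\beta$, almost every $\alpha$ is strictly $\beta$-normal, since there are countably many gamblers and a non-negative martingale is almost surely bounded. Also, changing $\alpha$ on a set of density zero preserves $\beta$-normality, since the block frequencies change by $o(1)$.

\subsection{Steady and recurrent oracles}

A set of positions is \emph{$\beta$-regular} if it has the form $\{n\colon b_1\ldots b_n\in L\}$ for a regular language~$L$. We call $\beta$ \emph{steady} if every infinite $\beta$-regular set has positive lower density.

We call $\beta$ \emph{statistically recurrent} if it has a tail in which every factor occurs with positive lower density. Examples are normal sequences, uniformly recurrent sequences (such as periodic, Sturmian and Thue--Morse sequences), and almost all trajectories of any stationary binary process. All these oracles will turn out to be steady. The characteristic sequences of the squares and of the primes are not.

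\subsection{Complexity measures}

We recall two notions from~\cite{shen}; their unconditional versions come from~\cite{ks}.

Take a finite directed graph in which each edge has two labels: a pair of bits $(a,b)$ or the empty symbol, and a description bit or the empty symbol. A path, with any endpoints, spells a triple of strings $(A,B,P)$. The set $D$ of these triples is an \emph{automatic description mode} if only $O(1)$ strings $A$ appear with any given $B$ and $P$. Then $\KS_D(A\cnd B)$ is the least $|P|$ with $(A,B,P)\in D$.

A \emph{superadditive complexity measure} is a non-negative function $K(A\cnd B)$ on pairs of strings of equal length such that
\[
K(A_1A_2\cnd B_1B_2)\ge K(A_1\cnd B_1)+K(A_2\cnd B_2),
\]
and such that $K(A\cnd B)\le t$ for at most $C2^t$ strings $A$, where $C$ does not depend on $B$ and~$t$.

\subsection{Probabilistic gamblers}

A \emph{probabilistic gambler} is given by a look-ahead constant, a probability row vector $v_0\in\mathbb{R}^Q$, and non-negative $Q\times Q$ matrices $M_{a,y}$ for $a\in\{0,1\}$ and $y\in\Gamma$. We require that each $(M_{0,y}+M_{1,y})/2$ be stochastic. Her capital is
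\[
m(n)=v_n\one,\qquad\text{where } v_n=v_{n-1}M_{a_n,y_n}
\]
and $\one$ is the all-ones column. One can think of $v_n$ as money distributed among the states. Equivalently, $m(n)$ is the expected capital of an automaton with random transitions, as in~\cite{bcg}. Ordinary gamblers are a special case.

\begin{remark}
Up to normalization, the processes that define finite-state a priori complexity in~\cite{shen} are ordinary gamblers with an arbitrary initial state. So this fifth definition needs no separate treatment. The larger class of processes mentioned there corresponds to probabilistic gamblers. It gives the same dimensions, but Theorem~\ref{th:prob} shows that it gives a different strict notion.
\end{remark}

\subsection{Main results}

\begin{theorem}\label{th:main}
For every oracle $\beta$ the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] $\beta$ is steady;
\item[\textup{(b)}] on every $\beta$-normal sequence, every gambler either makes finitely many non-zero stakes or has capital $O(2^{-\gamma n})$ for some $\gamma>0$;
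\item[\textup{(c)}] from every $\beta$-normal sequence, every selection rule with oracle $\beta$ selects a finite or normal subsequence;
\item[\textup{(d)}] every $\beta$-normal sequence is strictly $\beta$-normal.
\end{itemize}
If $\beta$ is not steady, there is a gambler without look-ahead such that, for every function $g(n)=o(n)$, on some $\beta$-normal sequence her capital is at least $2^{g(n)}$ for infinitely many~$n$.

Moreover, the capital of some gambler tends to infinity on some $\beta$-normal sequence if and only if some infinite $\beta$-regular set has density zero.
\end{theorem}

Thus for each fixed oracle the bound $2^{o(n)}$ either improves to $O(1)$ or does not improve at all.

\begin{corollary}
For every oracle $\beta$ the following are equivalent:
\begin{itemize}
\item[\textup{(i)}] every normal sequence is strictly $\beta$-normal;
\item[\textup{(ii)}] from every normal sequence, every selection rule with oracle $\beta$ selects a finite or normal subsequence;
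\item[\textup{(iii)}] $\beta$ is steady and $\Dim(\beta)=0$.
\end{itemize}
\end{corollary}

We call such oracles \emph{useless}. One might hope to handle non-steady oracles by a finer frequency test, say one that gives rare blocks their own weights. The first part of the next theorem rules out every test that ignores bounded changes of the counts.

\begin{theorem}\label{th:other}
\textup{(a)} Let $\beta$ have infinitely many ones, with gaps tending to infinity, and let $\pi(n)$ be the number of ones in $b_1\ldots b_n$. There are sequences $\alpha$ and $\alpha'$ such that:
\begin{itemize}
\item $\alpha$ is strictly $\beta$-normal;
\item on $\alpha'$, a two-state gambler has capital at least $2^{\pi(n)/2}$ for all large $n$;
\item for each $k$ there is $C_k$ such that, for every $N$, the counts of any pair of $k$-bit strings among the first $N$ blocks of $(\alpha,\beta)$ and of $(\alpha',\beta)$ differ by at most $C_k$. This holds for both aligned and sliding blocks.
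\end{itemize}

\textup{(b)} For every $g(n)=o(n)$ there are an oracle $\beta$, a strictly $\beta$-normal $\alpha$ and an automatic description mode $D$ with $\KS_D(a_1\ldots a_n\cnd b_1\ldots b_n)\le n-g(n)$ for all large $n$.

\textup{(c)} For all $\alpha$ and $\beta$, some superadditive complexity measure satisfies
\[
K(a_1\ldots a_n\cnd b_1\ldots b_n)\le n-\frac{n}{2\log n}\qquad\text{for all } n\ge2.
\]
The order is optimal: for each $\beta$ and almost every $\alpha$, every such measure is at least $n-O(n/\log n)$ on these prefixes.
\end{theorem}

In part (a) the gaps may grow as slowly as we like, so $\pi(n)/2$ can eventually exceed any given function that is $o(n)$.

\begin{theorem}\label{th:prob}
\textup{(a)} If $\beta$ is statistically recurrent and $\alpha$ is $\beta$-normal, then the capital of every probabilistic gambler converges exponentially fast to a finite limit. In particular, statistically recurrent oracles are steady.

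\textup{(b)} There are a useless oracle $\beta$ and a strictly $\beta$-normal sequence on which the capital of a probabilistic gambler without look-ahead tends to infinity.
\end{theorem}

For a constant oracle, part (a) is the binary case of~\cite[Theorem~7]{bcg}. Our proof is different and does not use the Hilbert projective metric.

\section{Proofs}\label{sec:proof}

\subsection{Side bets}

We often let a gambler bet on several bits at once. A \emph{payoff} of length $l$ is a non-negative function on $\{0,1\}^l$ whose mean is at most $1$.

\begin{lemma}\label{side}
Let $\alpha$ be $\beta$-normal. Suppose that a finite automaton, reading $\alpha$ and $\beta$ as a gambler does, opens disjoint intervals $I_1,I_2,\ldots$ of rounds. Before the first bit of $\alpha$ in $I_j$ is revealed, it names a payoff $f_j$ of length $|I_j|$ from a fixed finite family. Then
\[
\prod_{I_j\subset[1,n]}f_j(\alpha|_{I_j})\le2^{o(n)}.
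\]
\end{lemma}

\begin{proof}
Fix $\eps>0$. Each $f$ in the family is at most $(1+\eps)\tilde f$ for some positive rational-valued $\tilde f$ with mean exactly $1$. A gambler can realize $\tilde f$: after a prefix $x$ of the interval, her capital has been multiplied by the mean of $\tilde f$ over the extensions of $x$. This needs only finite memory, and an unfinished interval changes the capital by a bounded factor. By the Fact, the product is at most $(1+\eps)^n2^{o(n)}$. Since $\eps$ is arbitrary, the lemma follows.
\end{proof}

\subsection{From steady oracles to the dichotomy}

The main step is to attach to a gambler a set of positions that is recognized from the oracle alone and that controls how often she bets.

\begin{lemma}\label{key}
Let $\alpha$ be $\beta$-normal. Suppose that a gambler $G$ makes infinitely many non-zero stakes on $\alpha$, and that $s(n)$ of them are made in the first $n$ rounds. Then there is an infinite $\beta$-regular set $R$ with the following property. For every $\delta>0$ there is $\gamma>0$ such that $s(n)\ge\gamma n$ for all sufficiently large $n$ with $R(n)\ge\delta n$.
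\end{lemma}

\begin{proof}
For a word $u\in\Gamma^*$, let $S(u)$ be the set of states $q$ with the following property: for some $x\in\{0,1\}^{|u|}$, the gambler started in $q$ makes a non-zero stake while playing against $x$ with windows $u$. Clearly $S(u)\subset S(uv)$.

Let $\sigma$ be the largest integer such that factors $u$ with $|S(u)|=\sigma$ start arbitrarily late in $y_1y_2\ldots$ Since $G$ bets infinitely often, $\sigma\ge1$. Choose $t_0$ so that no factor starting at or after $t_0$ has $|S(u)|>\sigma$. Call the words with $|S(u)|=\sigma$ \emph{test words}. They form a regular language, because an automaton can track, for each $q$, the set of states reachable from $q$ and whether a non-zero stake has been possible.

Consider an occurrence of a test word $u$ that starts at or after $t_0$, and let $q$ be the actual state of $G$ at its start. Since $G$ bets later, $q\in S(uv)$ for a long enough continuation $v$ in $y_1y_2\ldots$ By the choice of $t_0$ we have $S(uv)=S(u)$. Hence $q\in S(u)$. In other words, some string $x(q,u)$ would force $G$ to bet \emph{during this very occurrence}.

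Starting from $t_0$, cut $y_1y_2\ldots$ into pieces, ending each piece as soon as it has a test word as a suffix. There are infinitely many pieces, and a finite automaton recognizes their ends. These ends, shifted by $c$, form the $\beta$-regular set $R$.

Now fix $\delta$, put $\ell=\lceil2/\delta\rceil$, and call a piece \emph{short} if its length is at most $\ell$. Let $P(n)$ be the number of short pieces that end by round $n$. If $R(n)\ge\delta n$, then $P(n)\ge\delta n/2$, since at most $n/\ell$ pieces are long.

An automaton with look-ahead $\ell+c$ sees at the start of a piece whether it is short and, if so, where its shortest test suffix $u$ begins. It can also simulate $G$, so it knows the state $q$ at that point. Let it name, for this occurrence of $u$, the payoff equal to $1/2$ on $x(q,u)$ and to $1+2^{-\ell-1}$ on all other strings. The mean is at most $1$ because $|u|\le\ell$. Suppose that $\alpha$ coincides with $x(q,u)$ in $h(n)$ of the $P(n)$ intervals. Lemma~\ref{side} gives
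\[
(P(n)-h(n))\,\lambda-h(n)\le o(n),\qquad\text{where }\lambda=\log(1+2^{-\ell-1}).
\]
Each coincidence forces a non-zero stake. Therefore
\[
s(n)\ge h(n)\ge\frac{\lambda}{1+\lambda}P(n)-o(n),
\]
which proves the lemma.
\end{proof}

\begin{remark}
Choosing a word that is extremal for an automaton is a familiar device. Arguments of this kind show that finite automata preserve almost periodicity~\cite{msu}. Here we need a whole regular language of extremal words, since in a steady oracle no single one of them has to recur.
\end{remark}

Next we check that frequent bets cost money. Let $G'$ be the gambler $G$ with all stakes halved. For $|\theta|\le1$ and $\xi=\pm1$ we have
\[
(1+\xi\theta/2)^2=1+\xi\theta+\theta^2/4\ge(1+\xi\theta)(1+\theta^2/8).
\]
The non-zero stakes of $G$ take finitely many values. So for some $\kappa>0$, on a $\beta$-normal sequence,
\begin{equation}\label{loss}
m_G(n)\le m_{G'}(n)^2\,2^{-\kappa s(n)}\le2^{o(n)-\kappa s(n)}.
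\end{equation}
If $\beta$ is steady and $G$ bets infinitely often, Lemma~\ref{key} gives $s(n)\ge\gamma n$ for all large $n$. This proves (a)$\Rightarrow$(b) in Theorem~\ref{th:main}. The implication (b)$\Rightarrow$(d) is obvious.

For (a)$\Rightarrow$(c), suppose that a rule selects an infinite subsequence. Apply Lemma~\ref{key} to the gambler who stakes $1/2$ exactly on the selected bits. It shows that at least $\gamma n$ of the first $n$ bits are selected, for large $n$. If the subsequence is not normal, the Fact provides a gambler without an oracle whose capital after $t$ selected bits is at least $2^{\eps t}$, for some $\eps>0$ and infinitely many $t$. Running her on the selected bits yields capital at least $2^{\eps\gamma n}$ on $\alpha$ for infinitely many $n$. This contradicts $\beta$-normality.

The last assertion of the theorem follows as well. Suppose that every infinite $\beta$-regular set has positive upper density. By Lemma~\ref{key} and~\eqref{loss}, the capital on a $\beta$-normal sequence is eventually constant or has $\liminf$ zero. Conversely, if an infinite $\beta$-regular set has density zero, put zeros at its positions in a $\beta$-normal sequence and bet on them.

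\subsection{From a rare set to a winning gambler}

Let $R$ be an infinite $\beta$-regular set of lower density zero. Its upper density may be positive, so we cannot just put zeros on $R$. Instead, we use its elements as signals to start betting.

The gambler is either idle or active. In every round $n\in R$ she becomes active before betting. While active, she stakes $1/2$ on the bit $0$, and after a loss she becomes idle. She loses at most $R(n)$ times in the first $n$ rounds, and each loss halves her capital.

The ratio $R(n)/n$ has $\liminf$ zero even along $n\in R$: replace any $n$ by the next element of $R$. Given $g(n)=o(n)$, we can therefore choose $n_j\in R$ such that
\[
n_{j+1}\ge4n_j,\qquad R(n_j)\le n_j/j^2,\qquad g(n)\le n/j^2\ \text{ for all }n\ge n_j.
\]
Take a $\beta$-normal sequence and, for each $j$, write $\ell_j=\lfloor n_j/j\rfloor$ zeros into it, starting at position $n_j$. The changed positions have density zero, so the new sequence $\alpha$ is $\beta$-normal.

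The gambler is active throughout the $j$th run of zeros. This run ends in a round $n\le2n_j$, and for large $j$
\[
\log m(n)\ge\ell_j\log(3/2)-R(n_j)\ge2n_j/j^2\ge g(n).
\]
With $g(n)=\sqrt n$ this refutes (d). It also refutes (c): by round $n$ the active rounds have selected at least $\ell_j$ zeros and at most $R(n_j)=o(\ell_j)$ ones. Theorem~\ref{th:main} is proved.

\subsection{Useless oracles}

We prove the Corollary. Assume (iii), and let $\alpha$ be normal. Since
\[
H_{k,N}(\alpha\cnd\beta)\ge H_{k,N}(\alpha)-H_{k,N}(\beta),
\]
we get $\lim_k\liminf_NH_{k,N}(\alpha\cnd\beta)/k=1$. This limit is the infimum over $k$, so $\alpha$ is $\beta$-normal. Theorem~\ref{th:main} gives (i).

Assume (i). Then condition (d) of Theorem~\ref{th:main} holds, and every normal sequence is $\beta$-normal. So condition (c) gives (ii).

Assume (ii). Then condition (c) holds, so $\beta$ is steady. If $\beta$ has finitely many ones, $\Dim(\beta)=0$. Otherwise the positions of its ones have positive lower density, and selecting them preserves normality. Let $W$ be the compact set of shift-invariant measures that are limit points of the sliding block statistics of $\beta$. The Kamae--Weiss theorem~\cite{kamae,weiss}, as stated in~\cite[Section~1]{bdv}, says that a set of positive lower density preserves normality if and only if all such limit measures of its characteristic sequence have entropy zero.

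Let $H_k(\mu)$ be the entropy of $k$-bit blocks under $\mu$. The continuous functions $H_k(\mu)/k$ thus decrease to zero on $W$, and by Dini's theorem they do so uniformly. Hence $\Dim(\beta)=\lim_k\max_{\mu\in W}H_k(\mu)/k=0$.

\subsection{Block counts}

We prove Theorem~\ref{th:other}(a). Let $p_1<p_2<\ldots$ be the positions of ones in $\beta$. The gambler remembers the parity of the number of ones seen in the sequence she plays against. At each $p_i$ she stakes $1/2$ on the bit that makes this number even. We will correct the parities by moving single ones, in a way that blocks cannot detect.

Split each run of zeros in $\beta$ into two halves. Assign to $p_i$ the two halves adjacent to it, so that different indices get disjoint territories. Call $i$ \emph{$\rho$-good} if $\alpha$ contains
\[
0^\rho\,0\,0^\rho\ \text{ within the half to the left of $p_i$},\qquad
0^\rho\,1\,0^\rho\ \text{ within the half to the right},
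\]
both centered at multiples of $\rho!$.

Let $\alpha$ be random. For fixed $\rho$, the probability that $i$ is $\rho$-good tends to $1$, because the halves contain more and more disjoint candidate places. So there are $\rho_i\to\infty$ such that $i$ is $\rho_i$-good with probability tending to $1$. These events are independent. By the strong law of large numbers, almost surely they hold for a set of indices of density one. Fix a strictly $\beta$-normal $\alpha$ with this property.

For every $\rho_i$-good $i$ such that $a_1+\ldots+a_{p_i}$ is odd, exchange the central bits of the two patterns. Call the result $\alpha'$. An exchange changes the parity at $p_i$ and at no other $p_j$. So the gambler wins at all good indices. Her capital on $\alpha'$ is at least $(3/2)^{\pi(n)}2^{-o(\pi(n))}$, which exceeds $2^{\pi(n)/2}$ for large $n$.

Now fix $k$ and consider an exchange with $\rho_i\ge k$. A block of length $k$ that contains one of the two centers lies inside the corresponding pattern, where the oracle is zero. The distance between the centers is a multiple of $k$. So the exchange only swaps the blocks that contain the first center with their translates that contain the second. This is true for aligned and for sliding blocks. A completed exchange therefore leaves all counts unchanged. At any moment at most one exchange is incomplete, and it involves at most $2k$ blocks. The finitely many exchanges with $\rho_i<k$ contribute a constant. This proves part~(a).

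\subsection{Automatic and superadditive complexity}

For part (b) we use the fact that a description mode, unlike a gambler, can guess something about the distant future of the oracle. Choose positive integers $d_i\to\infty$, and let $\alpha$ be random. Put the ones of $\beta$ at the positions
\[
p_1=1,\qquad p_{i+1}=p_i+2d_i+a_{p_i}.
\]
If $d_i$ grows slowly enough, the number $\pi(n)$ of ones exceeds $g(n)$ for all large $n$, whatever $\alpha$ is.

The bit $a_{p_i}$ affects the oracle only from position $p_i+2d_i$ on. So for any fixed $c$ and all large $n$, the bits $b_1\ldots b_{n+c}$ are determined by $a_1\ldots a_{n-1}$. Hence the capital of each gambler is, from some round on, a non-negative martingale. Thus $\alpha$ is strictly $\beta$-normal almost surely.

The graph of $D$ has vertices $0$ and $1$. A vertex represents the parity of the number of oracle zeros left before the next one. For all bits $e$ and $a$, there is an edge from $e$ to $1-e$ with the pair $(a,0)$ and the description bit $a$. For each bit $a$, there is an edge from $0$ to $1-a$ with the pair $(a,1)$ and no description bit.

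Going backwards along a path, we recover $A$ from $B$, $P$ and the last vertex. So at most two strings $A$ appear with given $B$ and $P$. The $n$-bit prefixes of $\alpha$ and $\beta$ are spelled by a path with $|P|=n-\pi(n)$. This proves (b).

For part (c), call a string of length $l\ge2$ \emph{early} if it occurs in $\alpha$ at a starting position at most $2^{l/2}$. An early string costs $l/2$, and every other non-empty string costs $1$. Let $d(A)$ be the least total cost of a factorization of $A$ into non-empty strings, and put $K(A\cnd B)=|A|-d(A)$. The function $d$ is subadditive and $d(A)\le|A|$, so $K$ is superadditive and non-negative.

Among the strings of length $l$, at most $2^{l/2}$ are early, and they have $K\ge l/2$. The others have $K\ge l-1$. So at most $3\cdot2^t$ strings of length $l$ have $K\le t$, as required. In a factorization of $a_1\ldots a_n$, each factor is early or has length at most $2\log n$. Either way it costs at least $1/(2\log n)$ per letter. Hence $d(a_1\ldots a_n)\ge n/(2\log n)$.

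For the opposite bound, let $\alpha$ be random, and cut the $n$-bit prefixes into blocks $(A_i,B_i)$ of length $k=\lfloor(\log n)/8\rfloor$. By Hoeffding's inequality and the Borel--Cantelli lemma, the following holds almost surely for all large $n$. The count of every pair $(A,B)$ differs from $2^{-k}$ times the count of $B$ by at most $\sqrt n\log n$.

Let $K$ be any superadditive complexity measure, with constant $C$. For each $B$, the mean over $A$ of $(k-K(A\cnd B))^+$ is at most $\int_0^\infty C2^{-t}\,dt\le2C$. Superadditivity now gives
\begin{align*}
n-K(a_1\ldots a_n\cnd b_1\ldots b_n)&\le k+\sum_i(k-K(A_i\cnd B_i))^+\\
&\le k+\frac{2Cn}{k}+k\,2^{2k}\sqrt n\log n=O\Bigl(\frac n{\log n}\Bigr).
\end{align*}

\subsection{Probabilistic gamblers with recurrent oracles}

We prove Theorem~\ref{th:prob}(a). The plan resembles that of Lemma~\ref{key}, with subspaces in place of sets of states. We show that the vector $v_n$ approaches, exponentially fast, the space of vectors whose total value never changes again.

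For words $x$ and $u$ of equal length, write $M_{x,u}$ for the corresponding product of matrices. Norms and distances of row vectors are taken in $\ell_1$, and $e_q$ are the basis vectors. Define the subspaces
\[
V(u)=\{z\in\mathbb{R}^Q\colon zM_{x,u}\one=z\one\text{ for all }x\},\qquad
V_n=\bigcap_l V(y_{n+1}\ldots y_{n+l}).
\]
Averaging over the last bits of $x$ shows that $V(uv)\subset V(u)$. The definition also gives $V_nM_{a,y_{n+1}}\subset V_{n+1}$ for both values of $a$.

Put $d_n=\dist(v_n,V_n)$. The entries of $M_{a,y}\one$ lie in $[0,2]$, so
\[
|m(n+1)-m(n)|\le d_n,\qquad d_{n+1}\le2d_n.
\]
It is therefore enough to prove that $d_n$ decays exponentially.

Fix a tail of $y_1y_2\ldots$ in which every factor has positive lower density. From now on, occurrences are taken in this tail. Choose a non-empty factor $u$ for which $V=V(u)$ has the least dimension. By minimality, $V_n=V$ whenever $u$ occurs at position $n+1$.

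\begin{lemma}\label{contract}
There is a factor $wu$, with $w$ beginning with $u$, such that the function
\[
f(x)=\max_q\dist(e_qM_{x,w},V),\qquad x\in\{0,1\}^{|w|},
\]
satisfies $\E\sqrt{2|Q|f(x)}\le1$ for uniformly random $x$.
\end{lemma}

\begin{proof}
We use the square root of a martingale, as in Kakutani's classical argument~\cite{kak}. Fix $\eps>0$, and call a non-negative vector $z$ \emph{far} if $\dist(z,V)\ge\eps\|z\|$. For a far vector of norm $1$, the random variable $zM_{x,u}\one$ has mean $1$ and is not constant. By strict concavity and compactness there is $\eta>0$ such that
\[
\E\sqrt{\|zM_{x,u}\|}\le(1-\eta)\sqrt{\|z\|}\qquad\text{for all far }z.
\]

Take disjoint occurrences of $u$ at positions $t_0<t_1<\ldots$, and let $w_j=y_{t_0}\ldots y_{t_j-1}$. Fix $q$, and let $z_j=e_qM_{x,w_j}$, where $x$ is the prefix of the right length of a random sequence. By the last inequality and Jensen's inequality,
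\[
\E\sqrt{\|z_{j+1}\|}\le\E\sqrt{\|z_j\|}-\eta\,\E\bigl[\sqrt{\|z_j\|}\,;\ z_j\text{ is far}\bigr].
\]
So $\E\sqrt{\|z_j\|}\le1$, and the last expectation is summable in $j$. Treating far and other vectors separately, we get $\limsup_j\E\sqrt{\dist(z_j,V)}\le\sqrt\eps$. This holds for every $\eps$ and every $q$, so $w=w_j$ works for large $j$.
\end{proof}

Fix an integer $T$, and cut the rounds into consecutive intervals as follows. If $wu$ occurs at the current position, take a \emph{special} interval of length $|w|$. Otherwise take an \emph{ordinary} interval, which ends after $T$ rounds or just before the next occurrence of $wu$, whichever comes first. A finite automaton with bounded look-ahead can do this.

Let $P(n)$ be the number of special intervals inside $[1,n]$. Every occurrence of $wu$ starts in a special interval. So $P(n)\ge\delta n$ for large $n$, with some $\delta>0$ that does not depend on $T$. The number of ordinary intervals inside $[1,n]$ is at most $n/T+P(n)+1$.

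For an ordinary interval, let $\nu(x)$ be the largest row sum of its matrix product, as a function of the bits $x$ of $\alpha$ in the interval. Each row sum has mean $1$, so $\sqrt{\nu/|Q|}$ is a payoff. Across this interval the distance $d_n$ is multiplied by at most $\nu(x)$.

Across a special interval $d_n$ is multiplied by at most $f(x)$. Indeed, $V_n=V$ at both ends. Write $v_n=z+z'$ with $z\in V$ and $\|z'\|=d_n$. Then $zM_{x,w}\in V$, and $\dist(z'M_{x,w},V)\le f(x)\|z'\|$.

Apply Lemma~\ref{side} with the payoffs $\sqrt{\nu/|Q|}$ and $\sqrt{2|Q|f}$, and square the result. The unfinished last interval costs only a bounded factor, so
\[
d_n\le|Q|^{\,n/T+P(n)+1}\,(2|Q|)^{-P(n)}\,2^{o(n)}\le|Q|^{\,n/T}\,2^{-\delta n+o(n)}.
\]
For $T>(\log|Q|)/\delta$ this decays exponentially, as required.

In particular, all ordinary gamblers have bounded capital on $\beta$-normal sequences. So $\beta$ is steady by Theorem~\ref{th:main}.

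\subsection{An oracle that helps only probabilistic gamblers}

For Theorem~\ref{th:prob}(b) we use the ability of a probabilistic gambler to compare the lengths of two long runs. We make them differ in a way that deterministic automata cannot see.

Let $r_j$ be the exponent of $2$ in $j$. Let $\beta^\circ$ be the concatenation of the \emph{pieces}
\[
0^{r_j}\,1\,0^{r_j}\,1,\qquad j=1,2,\ldots
\]
The first $N$ pieces have total length at most $4N$, and the first $2^t-1$ pieces are repeated after every index divisible by $2^t$. So $\beta^\circ$ is statistically recurrent.

Moreover, $\beta^\circ$ has only polynomially many factors of length $k$. Such a factor meets at most $k$ consecutive pieces, and at most one of their indices is divisible by $2^{\lceil\log k\rceil}$. So the factor is determined by $O(\log k)$ bits. These specify the first index modulo $2^{\lceil\log k\rceil}$, the value $\min(r_j,k)$ for the divisible index, and the place of the first one in the factor, including whether it closes a piece.

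For each $r\ge1$, declare $2^r$ of the pieces with $r_j=r$ \emph{exceptional}, and replace them by
\[
0^r\,1\,0^{r+r!}\,1.
\]
Call the result $\beta$. Every value of $r$ occurs infinitely often. So we can choose the exceptional pieces one by one, so far apart that they cover a set of density zero in $\beta$. All blocks of length $k$ in $\beta$, except for a set of density zero, are then factors of $\beta^\circ$. Hence $\Dim(\beta)=0$.

We check that $\beta$ is steady. Consider an automaton with $p$ states that accepts infinitely many prefixes of $\beta$. If $r\ge p$, then reading $0^r$ or $0^{r+r!}$ from the same state leads to the same state and visits the same set of states. Remove the added zeros from all exceptional pieces with $r\ge p$. The automaton still accepts infinitely often, and its states at the remaining positions do not change. The new sequence shares a tail with $\beta^\circ$, so it is steady by Theorem~\ref{th:prob}(a). Thus the accepting positions have positive lower density in it. Putting back a set of positions of density zero preserves this property. So $\beta$ is steady, and by the Corollary it is useless.

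Now we describe the gambler. She follows the pieces by counting the ones of $\beta$ modulo~$2$. At the start of a piece $0^r10^{r'}1$ she divides her money equally between two accounts. At each zero of the first run, half of the money still active in the first account becomes idle. At each zero of the second run, the same happens in the second account. At the closing one, she bets all active money of the first account on $0$, and all active money of the second on $1$. Then she pools everything. This is a probabilistic gambler without look-ahead.

If $a$ is the bit of $\alpha$ at the closing one, her capital is multiplied by
\[
1+(-1)^a\,\frac{2^{-r}-2^{-r'}}2.
\]
For a non-exceptional piece this equals $1$. Take a $\beta$-normal sequence, and put zeros at the closing positions of all exceptional pieces. The result is $\beta$-normal, hence strictly $\beta$-normal, as $\beta$ is steady. Each exceptional piece multiplies the capital by at least $1+2^{-r-2}$, and there are $2^r$ of them for every $r$. So the capital tends to infinity.

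\begin{remark}
Suppose we add one zero, instead of $r!$ zeros, to each exceptional piece. The oracle is then not steady, because an automaton detects the pieces of odd length. Yet every block that occurs infinitely often is a factor of $\beta^\circ$, and has positive lower density. So steadiness cannot be defined by looking at individual blocks.
\end{remark}

\section*{Final remarks}

\textbf{Questions}. Two natural boundaries remain unknown.
\begin{itemize}
\item For which oracles is the capital of every probabilistic gambler bounded on every conditionally normal sequence? By Theorems~\ref{th:main} and~\ref{th:prob}, this class contains the statistically recurrent oracles and is a proper subclass of the steady ones.
\item Require uniform limiting conditional frequencies for every oracle block that occurs infinitely often, however rarely. For which oracles does this imply strict normality? Theorem~\ref{th:other}(a) excludes all oracles with infinitely many ones whose gaps tend to infinity.
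\end{itemize}

\end{document}
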